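# The resizing rule of fully stressed design: convergence, chaos and complexity

Claude

*Autonomous unpublished manuscript*

**2020 Mathematics Subject Classification.** 74P05, 37N40, 68Q17.

**Keywords.** fully stressed design, resizing rule, multiple loads, PPAD.

**Abstract**

We study the stress-ratio rule, the classical iteration for sizing a redundant structure. For trusses with positive lower bounds on the areas, it converges if there is one load case or at most one redundant bar, and neither number can be raised to two. With two load cases and suitable bar-dependent lower bounds, the rule on a plane truss can follow any continuous inward-pointing vector field on a cube with arbitrary accuracy, however strongly it is damped. In the same class of trusses, computing a fully stressed design within a small fixed tolerance is PPAD-complete. The undamped rule can already diverge for a single clamped beam under two smooth loads of changing sign.

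## 1 Introduction

Let a clamped beam of thickness $u$ be exposed, one at a time, to the loads $f_1,\dots,f_m$:

$$(bu^3y_k'')''=f_k\ \text{ in } ]0,1[,\qquad y_k=y_k'=0\ \text{ at } 0 \text{ and } 1. \tag{1.1}$$

Here $b>0$ is a constant, $y_k$ is the deflection, and $g_k(u)=bu^3y_k''$ is the bending moment. In suitable units, the stresses are acceptable if $|g_k|\le u^2$. The traditional way to obtain a light beam with $u\ge a>0$ is to give each section just the thickness that its present moments require, and to repeat:

$$u_{n+1}=\max\Big\{a,\ \max_k|g_k(u_n)|^{1/2}\Big\}. \tag{1.2}$$

The same procedure is applied to trusses. Let bar $i$ have length $L_i$ and area $u_i\ge a_i>0$. We always assume that the truss has no mechanism, so that its equilibrium matrix $\mathcal E$ is onto. The bar forces $g^k(u)$ under the load $f^k$ solve

$$\operatorname{Min}\ \sum_i L_i\,g_i^2/u_i\quad\text{subject to}\quad \mathcal Eg=f^k. \tag{1.3}$$

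The elements of $\ker\mathcal E$ are the *self-stresses*, and $\dim\ker\mathcal E$ is the *redundancy*. With allowable stress $1$, the *stress ratios* and the *resizing rule* are

$$\rho_i(u)=\max_k\frac{|g_i^k(u)|}{u_i},\qquad R_\theta(u)_i=\max\{a_i,\ u_i\,\rho_i(u)^\theta\}. \tag{1.4}$$

The classical rule is $R=R_1$, and $\theta\in\,]0,1[$ gives its usual damped form. The fixed points are the *fully stressed designs*: no bar is overstressed, and every bar above its lower bound reaches the allowable stress in some load case.

Such designs go back at least to Cilley [6]; see Haftka, Gürdal and Kamat [11, Ch. 9]. Schmit [16] and Razani [15] showed that they need not have minimum weight. Mueller and Burns [13] found frames with many fully stressed designs, some of which repel the iteration. Sprekels and Tiba [18] proposed a related resizing rule for beams with deflection constraints and compared it with fully stressed design. They observed convergence for one of their two test loads but not for the other, and expected it only in special situations.

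Their observation leads to the question studied here: does the prototype of such rules, (1.2) or (1.4), converge at all? For one load case, (1.4) is an iteratively reweighted least squares method and has a descent property; see Beck [2]. A descent property also holds for related network dynamics in which several loads are combined in the Euclidean norm; see Bonifaci et al. [3]. Structures, however, are sized for the worst load case. For that rule we know of no earlier global convergence theorem for a class of redundant structures, and of no rigorous counterexample.

We prove the following results.

- For the beam (1.1) with two suitable smooth loads of changing sign, the rule (1.2) diverges from every design near a certain fully stressed one, apart from a set of codimension four (Theorem 2.2).
- For trusses, the iterates of $R$ always converge if there is one load case, which is essentially known, or if the redundancy is at most one (Theorem 3.2). With redundancy two and 32 load cases, there can be an attracting cycle (Proposition 3.3).
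- Every continuous inward-pointing vector field on a cube is followed, with any prescribed accuracy, by the areas of some bars in a plane truss with two load cases. This holds after finitely many steps from every initial design, and for all $\theta\in\,]0,1]$ (Theorem 4.3). In particular, the rule can be chaotic.
- For plane trusses with two load cases, finding a fully stressed design within a small absolute tolerance is PPAD-complete (Theorem 5.1). It is therefore as hard as finding a Nash equilibrium [5], whatever method is used.

The last two results rest on one mechanical device, a pair of bars that is stretched as a whole by one load and pushed in opposite senses by the other. The first load determines the size of the pair. For the second load the pair is only a spring, whose stiffness affects the stresses elsewhere. Information thus passes through the truss in one direction, in spite of the reciprocity of linear elasticity.

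In our truss constructions the lower bounds vary from bar to bar. A remark in Section 4 shows how a third load case produces the same orbits without lower bounds. The deflection-constrained algorithm of [18] itself is not analysed.

## 2 The Clamped Beam

Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the affine functions, applied componentwise to vectors. The moment in (1.1) is characterized by

$$g_k''=f_k,\qquad \Pi(u^{-3}g_k)=0. \tag{2.1}$$

For $m=2$, a change of thickness therefore changes $g=(g_1,g_2)$ by a pair $X=(X_1,X_2)$ of affine functions. On the four-dimensional space of such pairs we use the coordinates $p=X_1+X_2$, $q=X_1-X_2$ and the norm $\|X\|^2=\int_0^1(p^2+q^2)\,dx$.

For $\tau>0$, let $\operatorname{sat}$ denote truncation to $[-\tau,\tau]$, and define

$$F_\tau(p,q)=\tfrac34\big(p+\Pi\operatorname{sat}q,\ \ q-\Pi\operatorname{sat}p\big).$$

**Lemma 2.1** *There is $c>0$, independent of $\tau$, such that for all $X$*

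$$c\|X\|\le\|F_\tau X\|\le\tfrac34\|X\|+2\tau,\qquad \|F_\tau X-X\|\ge c\|X\|.$$

*If $\|X\|\le\tau/2$, then $\|F_\tau X\|=\frac34\sqrt2\,\|X\|$.*

*Proof.* By scaling, we may take $\tau=1$. The upper bound is clear. An affine function satisfies $\|p\|_\infty\le2\|p\|_{L^2}$. Hence for $\|X\|\le1/2$ we have $F_1(p,q)=\frac34(p+q,q-p)$, which gives the last assertion.

The quotients $\|F_1X\|/\|X\|$ and $\|F_1X-X\|/\|X\|$ are positive constants near $0$, and they tend to $3/4$ and $1/4$ at infinity. It remains to show that they never vanish. If $F_1X=\lambda X$, then

$$(\tfrac43\lambda-1)p=\Pi\operatorname{sat}q,\qquad(\tfrac43\lambda-1)q=-\Pi\operatorname{sat}p.$$

We test the first equation with $q$ and the second with $p$, and subtract. This gives $\int(q\operatorname{sat}q+p\operatorname{sat}p)\,dx=0$, so $X=0$. ∎

**Theorem 2.2** *Let $0<a<1$. There are loads $f_1,f_2\in C^\infty[0,1]$ and $\delta>0$ such that $u\equiv1$ is a fixed point of (1.2) and, whenever $\|u_0-1\|_\infty\le\delta$, either $u_1\equiv1$ or*

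$$\inf_n\|u_{n+1}-u_n\|_{L^1}>0.$$

*The first alternative occurs if and only if $u_0^{-3}$ satisfies four independent linear equations.*

*Proof.* Let $\tau\in\,]0,1/2[$, $P_1=(1,1-\tau)$ and $P_2=(1-\tau,-1)$. The four points $\pm P_1,\pm P_2$ lie on the boundary of the square $[-1,1]^2$.

Choose a smooth, even, $1$-periodic function $\psi$ with values on this boundary and with mean zero, which rests at each of the four points for at least the fraction $(1-\tau)/4$ of the period. For instance, go once around the square, in the same way on each side and pausing at the corners, and then retrace the path.

For an integer $N\ge1$, put

$$g^*(x)=\psi(Nx),\qquad (f_1,f_2)=(g^*)''.$$

Since $g^*$ has mean zero and is symmetric about $1/2$, we have $\Pi g^*=0$. By (2.1), $g^*$ is the moment of the design $u\equiv1$. This design is a fixed point, because $|g^*|_\infty\equiv1$, where $|\cdot|_\infty$ is the maximum norm in $\mathbb R^2$.

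Write $g(u_n)=g^*+X^n$. Then (2.1) reads

$$X^n=\Pi\big[(1-u_n^{-3})(g^*+X^n)\big]. \tag{2.2}$$

Let $X=X^n$ be small. The bound $a$ is then inactive in (1.2), and $u_{n+1}^{-3}=|g^*+X|_\infty^{-3/2}$. So (2.2) gives

$$X^{n+1}=\tfrac32\,\Pi\big[(|g^*+X|_\infty-1)\,g^*\big]+O(\|X\|^2). \tag{2.3}$$

Here and below, the constants do not depend on $\tau$ or $N$.

The function $(x,t)\mapsto(|\psi(t)+X(x)|_\infty-1)\psi(t)$ is bounded by $C\|X\|$ and is Lipschitz in $x$ with constant $C\|X\|$. In (2.3) we may therefore replace its value at $t=Nx$ by its mean over $t$, with an error $O(\|X\|/N)$. With a further error $O(\tau\|X\|)$, we may replace that mean by the mean over the four points. Pointwise in $x$,

$$|P_1+X|_\infty-|-P_1+X|_\infty=\max\{X_1,X_2-\tau\}+\min\{X_1,X_2+\tau\}=p+\operatorname{sat}q,$$

and in the same way $|P_2+X|_\infty-|-P_2+X|_\infty=q-\operatorname{sat}p$. In the coordinates $(p,q)$ we have $P_1=(2,0)+O(\tau)$ and $P_2=(0,2)+O(\tau)$. Consequently,

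$$\|X^{n+1}-F_\tau X^n\|\le C\big(\|X^n\|+\tau+1/N\big)\|X^n\|.$$

Now fix a small $r>0$ with $3Cr\le\min\{c/2,1/20\}$, and take $\tau=r/10$ and $N\ge1/r$. If $\|X^n\|\le r$, Lemma 2.1 yields

$$\tfrac c2\|X^n\|\le\|X^{n+1}\|\le r,\qquad\|X^{n+1}-X^n\|\ge\tfrac c2\|X^n\|.$$

If $\|X^n\|\le\tau/2$, it also yields $\|X^{n+1}\|\ge\|X^n\|$, since $\frac34\sqrt2>1.06$.

For small $\delta$ we have $\|X^0\|\le r$, and hence $\|X^n\|\ge\min\{\|X^0\|,c\tau/4\}$ for all $n$. Thus $\inf_n\|X^{n+1}-X^n\|>0$ if $X^0\ne0$. By (2.1), $X$ is a Lipschitz function of $u\in L^1$ on the set $1/2\le u\le2$, so the second alternative holds in this case.

If $X^0=0$, then $u_1\equiv1$. The condition $X^0=0$ means that $u_0^{-3}$ is orthogonal to $g_1^*,\,xg_1^*,\,g_2^*,\,xg_2^*$. These four functions are linearly independent, because $P_1$ and $P_2$ are. ∎

**Remarks:** 1) The instability comes from the inequality $3/2>\sqrt2$. The number $3/2$ is the ratio of the exponents of $u$ in the stiffness and in the strength. For a truss this ratio is $1$, and a different mechanism will be needed.

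2) With one load, (1.2) minimizes $\int(g^2u^{-3}+3u)\,dx$ alternately in $g$ and in $u$, so it is a descent method. We do not know whether it can diverge for several loads that all have the same sign.

## 3 Trusses with One Load Case or Low Redundancy

**Definition 3.1** A *design* is a vector $u\ge a$. It is called *$\varepsilon$-fully stressed* if $\rho_i(u)\le1+\varepsilon$ for all $i$, and $\rho_i(u)\ge1-\varepsilon$ whenever $u_i>a_i$.

For $\varepsilon=0$ these are the fixed points of $R_\theta$. The minimum in (1.3) is nonincreasing in $u$. If $C_0$ denotes its largest value over the load cases at $u=a$, then

$$|g_i^k(u)|\le(C_0u_i/L_i)^{1/2}. \tag{3.1}$$

So the continuous map $R$ sends the box $\{a_i\le u_i\le M\}$ into itself whenever $M\ge\max_i\max\{a_i,C_0/L_i\}$. All orbits are therefore bounded, and a fully stressed design exists by Brouwer's theorem.

**Theorem 3.2** *Assume that (a) there is one load case, or (b) the redundancy is at most one. Then, for every initial design, the sequence $u^{(n+1)}=R(u^{(n)})$ converges to a fully stressed design.*

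*Proof.* (a) This part is a standard descent argument. On the affine space $\{\mathcal Eg=f\}$, consider

$$\Phi(g)=\sum_iL_i\min_{u_i\ge a_i}\big(g_i^2/u_i+u_i\big).$$

This function is semialgebraic and has a Lipschitz gradient. For $g^{(n)}=g(u^{(n)})$, the inner minima are attained at $u^{(n+1)}$. Since $g^{(n+1)}$ solves (1.3) for that design,

$$\Phi(g^{(n)})-\Phi(g^{(n+1)})\ge\sum_i\frac{L_i\,(g_i^{(n)}-g_i^{(n+1)})^2}{u_i^{(n+1)}}\ge c\,|g^{(n)}-g^{(n+1)}|^2.$$

For the same reason, $\nabla\Phi(g^{(n)})$ is the projection onto $\ker\mathcal E$ of the vector with entries $2L_i(g_i^{(n)}-g_i^{(n+1)})/u_i^{(n+1)}$. Hence $|\nabla\Phi(g^{(n+1)})|\le C|g^{(n)}-g^{(n+1)}|$.

A bounded sequence that satisfies these two inequalities for a semialgebraic $C^1$ function converges [1, Theorem 2.9]. So $u^{(n)}$ converges as well, and its limit is a fixed point.

(b) A bar that carries no self-stress has forces independent of $u$, and its area is constant after one step. We disregard such bars. We may then assume that $\ker\mathcal E$ is spanned by a vector $c$ with all $c_i\ne0$.

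Let $u^*$ be any fully stressed design, and put $\sigma_i^k=g_i^k(u^*)/u_i^*\in[-1,1]$. We have $g^k(u)=g^k(u^*)+X^k(u)\,c$ with scalars $X^k(u)$. The optimality condition for (1.3) is $\sum_iL_ic_ig_i^k(u)/u_i=0$. Subtracting the same condition for $u^*$, we obtain

$$X^k(u)=\sum_i\omega_i\,\frac{u_i-u_i^*}{c_i}\,\sigma_i^k,\qquad\omega_i=\frac{L_ic_i^2/u_i}{\sum_jL_jc_j^2/u_j}. \tag{3.2}$$

The weights $\omega_i$ are positive and add up to $1$. With $\Delta(u)=\max_i|u_i-u_i^*|/|c_i|$, it follows that

$$\Delta(R(u))\le\max_k|X^k(u)|\le\Delta(u). \tag{3.3}$$

Thus $\Delta(u^{(n)})$ decreases to a limit $\Delta_\infty$, and we are done if this limit is zero.

Otherwise, let $v$ be any limit point of the sequence. Then $R(v)$ is also a limit point, so equality holds in (3.3) at $v$. Choose $k$ with $|X^k(v)|=\Delta_\infty$. All the terms averaged in (3.2) must be equal to $X^k(v)$. This means that

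$$|\sigma_i^k|=1,\qquad c_iX^k(v)=(v_i-u_i^*)\,\sigma_i^k\qquad\text{for all } i.$$

Hence $g_i^k(v)=v_i\sigma_i^k$, and so $R(v)\ge v$.

This holds at every limit point. The bounded sequence $R^n(v)$ is therefore nondecreasing, and it converges to a fixed point which is again a limit point of $u^{(n)}$. Applying (3.3) with this fixed point as $u^*$ shows that $u^{(n)}$ converges to it. ∎

**Proposition 3.3** *There is a plane truss of redundancy two, with 32 load cases and positive lower bounds, for which $R$ has an attracting cycle of period two.*

*Proof.* Four straight legs leave a common joint in the directions $e_p=(\cos\frac{p\pi}4,\sin\frac{p\pi}4)$, $p=0,\dots,3$. Each leg consists of eight thin bars of length $1/8$ and lower bound $1$, followed by a thick bar of length $2$ and lower bound $200$ that ends at a pin. Each intermediate joint is braced to a pin by a short perpendicular bar with lower bound $1$.

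A self-stress has a constant value $X_p$ along leg $p$, with $\sum_p X_pe_p=0$. So the redundancy is two. The orthogonal projection of $\mathbb R^4$ onto this space has the entries $\Pi_{pq}=\delta_{pq}-\frac12e_p\cdot e_q$, and $\sum_q|\Pi_{pq}|=(1+\sqrt2)/2$.

For each thin bar $i$, lying in leg $p$, we take the load case that is in equilibrium with the following forces:

- $1.01$ in bar $i$;
- $-0.95\operatorname{sgn}\Pi_{pq}$ in every other thin bar of leg $q$;
- $-100\,m_q$ in the thick bar of leg $q$, where $m_q$ is the mean force in the thin bars of that leg;
- zero in the braces.

At $u=a$ these forces give every leg zero total elongation, so they solve (1.3). Hence $\bar u=R(a)$ has area $1.01$ in all thin bars and agrees with $a$ elsewhere.

At $\bar u$, the forces change by the self-stress $X$ determined by

$$\Pi\big[(\tfrac1{1.01}-1)\,m+(\tfrac1{1.01}+0.01)\,X\big]=0,\qquad\text{that is,}\qquad X=\frac{0.01}{1.0101}\,\Pi m.$$

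We have $(\Pi m)_p=-0.95\cdot\frac{1+\sqrt2}2+\frac{1.96}{16}<-1.02$. Thus $X_p<-0.01$, while $|X_q|<0.02$ for all $q$. In every load case, every force is now strictly smaller in modulus than the lower bound of its bar. So $R$ maps a whole neighbourhood of $\bar u$ to $a$. ∎

## 4 Trusses with Two Load Cases

We first show that given bars can be coupled through any positive definite flexibility matrix. Synthesis results of this kind are due to Camar-Eddine and Seppecher [4] and to Guevara Vasquez, Milton and Onofrei [10]. We give a direct construction, since we also need control of the stresses and of the size of the truss.

**Lemma 4.1** *Let $H\in\mathbb R^{q\times q}$ be symmetric and positive definite, and let $\sigma^1,\sigma^2\in\mathbb R^q$. There is a plane truss without crossings, with two load cases, consisting of $q$ "active" bars with lower bound $1$ and of "passive" bars with positive lower bounds, such that:*

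*(a) in every design, all passive bars have stress ratio at most $1/2$;*

*(b) if the passive bars are at their lower bounds, the forces in the active bars satisfy*

$$g_i^k/u_i=\sigma_i^k-(Hg^k)_i. \tag{4.1}$$

*Proof.* We can write $H=\sum_{p=1}^N\lambda_pc_pc_p^T$ with $\lambda_p>0$, in such a way that the matrices $c_pc_p^T$ span all symmetric matrices. Indeed, if $H=ZDZ^T$ with $D$ diagonal, take the vectors $Ze_i$ and $Z(e_i\pm e_j)$, $i<j$, the latter with a common small coefficient.

For $i=1,\dots,q$, let row $i$ be a polygon with vertices $(p,z_{ip})$, $p=0,\dots,N$. Its slopes $\alpha_{ip}=z_{ip}-z_{i,p-1}$ are determined by

$$\alpha_{i,N+1}=0,\qquad\alpha_{i,p+1}-\alpha_{ip}=(c_p)_i.$$

Put $z_{0p}=0$, and shift the rows so that $z_{ip}\ge z_{i-1,p}+1$. Pin the points $(0,z_{i0})$ and $(p,0)$. Join every other vertex to its left neighbour and to the vertex below it. These are the passive bars. Each joint is attached to earlier ones by two nonparallel bars, so they form a statically determinate truss.

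Suppose that horizontal forces $F_i$ pull at the right ends of the rows. Then the force in each bar of row $i$ has horizontal component $F_i$, and the vertical bar below $(p,z_{ip})$ carries $\sum_{j\ge i}(c_p)_jF_j$. In particular, the lowest bar of column $p$ carries $c_p\cdot F$.

Give all passive bars other than these lowest ones areas $\hat a_j$ so large that their contribution $F^TH'F$ to (1.3) satisfies $H-H'=\sum_p\lambda_p'c_pc_p^T$ with $\lambda_p'>0$. Give the lowest bar of column $p$ the area $\hat a_p=L_p/\lambda_p'$. The energy of the passive truss is then $F^THF$.

For a small $\ell>0$, take $a_j=\hat a_j/\ell$ as the passive lower bounds. The active bar $i$ joins $(N,z_{iN})$ to a pin at $(N+\ell,z_{iN})$. Load case $k$ consists of the horizontal forces $-\varphi^k$ at the right ends of the rows, where $\varphi^k=H^{-1}\sigma^k$. With the passive bars at their bounds, (1.3) becomes the unconstrained minimization of

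$$\ell\Big[\sum_ig_i^2/u_i+(g-\varphi^k)^TH(g-\varphi^k)\Big]$$

over the active forces $g$. This gives (4.1).

In an arbitrary design, comparison with $g=0$ bounds the minimum in (1.3) by $\ell\,(\varphi^k)^TH\varphi^k$. A passive bar $j$ therefore satisfies

$$\rho_j^2\le\ell^2\max_k(\varphi^k)^TH\varphi^k/(L_j\hat a_j),$$

and (a) holds for small $\ell$. ∎

By a *network* we mean a finite set $I$, split into two classes $I_1$ and $I_2$, together with functions

$$G_i(z)=r_i-\gamma_iz_i+\sum_jB_{ij}\,h(z_j),\qquad h(z)=\frac z{1+z},\qquad i\in I,$$

where $\gamma_i>0$, and $B_{ij}=0$ if $i$ and $j$ are in the same class. Let $\beta\ge1$ be a common bound for $|r_i|$, $\gamma_i$, $1/\gamma_i$, $\sum_j|B_{ij}|$ and $\sum_j|B_{ji}|$.

We assign to each $i\in I$ a pair of active bars, and write their areas and forces as

$$u_i^\pm=z_i\pm w_i,\qquad g_i^\pm=s_i\pm t_i.$$

For $0<\eta<\beta^{-3}$, the *truss of the network* is the one given by Lemma 4.1 for

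$$\tfrac12g^THg=\eta\sum_i\gamma_is_i^2-2\eta\,s^TBt+\sum_it_i^2,\qquad\tfrac12\sigma^k\cdot g=\sum_{i\in I_k}(1+\eta r_i)s_i+\sum_{i\notin I_k}t_i.$$

The matrix $H$ is positive definite, since the spectral norm of $B$ is at most $\beta$. From now on, $\|\cdot\|$ denotes the maximum norm.

**Lemma 4.2** *There are $M\ge5$ and $\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and for all designs with the passive bars at their bounds.*

*(a) In both load cases, $|g_i^\pm|\le(1-\eta)\max\{u_i^+,u_i^-,M\}$.*

*(b) If all active areas are at most $M$, then*

$$\rho_i^\pm=\frac{1+u_i^\mp}{1+z_i}+\eta\,G_i(z)+O(\eta^2+\eta\|w\|). \tag{4.2}$$

*The numbers $M$, $\eta_0$ and the constant in (4.2) depend only on $\beta$.*

*Proof.* Fix a load case $k$. Let $\chi_i=1$ for $i\in I_k$, and $\chi_i=0$ otherwise. Write the stresses as $g_i^\pm/u_i^\pm=D_i\pm E_i$. With products taken componentwise, (4.1) becomes

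$$D=\chi+\eta(\chi r-\gamma s+Bt),\qquad E=T-t,\qquad T:=1-\chi+\eta B^Ts. \tag{4.3}$$

We also have $s=zD+wE$ and $t=wD+zE$. Put $\mu=w/(1+z)$ and $S=z-w\mu$. Substituting $E=T-t$, we find

$$t=\mu D+h(z)T,\qquad s=SD+\mu T,\qquad E=\frac T{1+z}-\mu D. \tag{4.4}$$

Here $|\mu|<1$ and $S=(z+u^+u^-)/(1+z)>0$. Moreover,

$$S+|\mu|=\max\{u^+,u^-\}\,\frac{1+\min\{u^+,u^-\}}{1+z}\le\max\{u^+,u^-\}. \tag{4.5}$$

(a) By (4.3) and (4.4),

$$D=\frac P{1+\eta\gamma S},\qquad P:=\chi+\eta(\chi r+Bt-\gamma\mu T).$$

Consequently,

$$\eta|s_i|\le\beta|P_i|+\eta|T_i|, \tag{4.6}$$

and we obtain

$$\|T\|\le1+\beta^2\|P\|+\beta\eta\|T\|,\qquad\|t\|\le\|P\|+\|T\|,\qquad\|P-\chi\|\le\beta\eta(1+\|t\|+\|T\|).$$

For small $\eta$ these inequalities give $t,T=O(1)$ and $P=\chi+O(\eta)$, uniformly in the design.

If $\chi_i=0$, then (4.6) shows that $s_i=O(1)$, so $|g_i^\pm|\le C$. If $\chi_i=1$, then $T_i=\eta\sum_jB_{ji}s_j$ involves only indices with $\chi_j=0$, so $T_i=O(\eta)$. With $S_i'=S_i+|\mu_i|$, we get from (4.4)

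$$|g_i^\pm|\le|s_i|+|t_i|\le\frac{(1+C\eta)\,S_i'}{1+\eta\gamma_i(S_i'-1)}+C\eta.$$

We use one constant $C\ge1$ in both cases, and choose $M=1+\beta(2C+2)$. The last fraction increases with $S_i'$, because $\eta\gamma_i<1$. By (4.5), therefore,

$$|g_i^\pm|\le\Big[\frac{1+C\eta}{1+(2C+2)\eta}+C\eta\Big]\max\{u_i^+,u_i^-,M\}.$$

The bracket equals $1-2\eta+O(\eta^2)$. Since also $C\le(1-\eta)M$, assertion (a) follows.

(b) Now $S\le M$, so $s=O(1)$, $D=\chi+O(\eta)$ and $T=1-\chi+O(\eta)$. For $\chi_j=0$, (4.4) gives

$$t_j=h(z_j)+O(\eta),\qquad s_j=O(\eta+\|w\|),\qquad|D_j\pm E_j|=\frac1{1+z_j}+O(\eta). \tag{4.7}$$

For $\chi_i=1$, it follows that $T_i=O(\eta^2+\eta\|w\|)$ and $s_i=z_i+O(\eta+\|w\|)$. Up to errors $O(\eta^2+\eta\|w\|)$, we then have $D_i=1+\eta G_i(z)$ and $E_i=-\mu_i$. So the stresses $D_i\pm E_i$ are given by the right-hand side of (4.2).

These stresses are at least $2/(1+z_i)-O(\eta)$. By (4.7), applied to the other load case, they exceed the moduli of the stresses which that case produces in the same pair. They are therefore the stress ratios. ∎

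Thus the two bars of a pair quickly become equal, and their common area then drifts according to $\dot z_i=z_iG_i(z)$. The matrix $B$ need not be symmetric. We exploit this in the spirit of Smale's theorem on competing species [17] and of the approximation of flows by recurrent networks [9].

**Theorem 4.3** *Let $Q=[2,3]^d$, and let $v:Q\to\mathbb R^d$ be continuous, with $v_i>0$ on the face $x_i=2$ and $v_i<0$ on the face $x_i=3$. For every $\varepsilon>0$ there exist*

- *a plane truss without crossings, with two load cases and positive lower bounds,*
- *$d$ distinguished bars, whose areas we denote by $x(u)$,*
- *a number $\tau\in\,]0,\varepsilon[$ and a set $\mathcal U$ of designs,*

*such that, for all $\theta\in\,]0,1]$:*

*(a) every orbit of $R_\theta$ enters $\mathcal U$, and $R_\theta$ maps a neighbourhood of $\mathcal U$ in the set of designs into $\mathcal U$;*

*(b) for $u\in\mathcal U$ we have $x(u)\in Q$ and*

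$$\Big\|\frac{x(R_\theta u)-x(u)}{\theta\tau}-v(x(u))\Big\|\le\varepsilon;$$

*(c) there is a continuous map $\iota:Q\to\mathcal U$ with $x(\iota(p))=p$.*

*Proof.* We may take $\varepsilon<1/4$ so small that $v_i\ge2\varepsilon$ where $x_i\le2+\varepsilon$, and $v_i\le-2\varepsilon$ where $x_i\ge3-\varepsilon$. For $x\in[1,\infty[^d$, let $p$ be the nearest point of $Q$, and put

$$V_i(x)=p_i+v_i(p)/p_i.$$

As a function of $\xi=(h(x_1),\dots,h(x_d))$, this extends continuously to $[1/2,1]^d$.

The functions $h(3+c\cdot\xi)=1-(4+c\cdot\xi)^{-1}$ with $|c|_1\le1$ span a dense subspace of $C([1/2,1]^d)$. Indeed, their closed span contains all their derivatives with respect to $c$ at $c=0$, and hence all monomials. So there are finitely many functions $Y_j(x)=3+c_j\cdot\xi$ with $|c_j|_1\le1$, and numbers $W_{ij}$, such that

$$\Big|V_i(x)-\sum_jW_{ij}\,h(Y_j(x))\Big|\le\varepsilon/9\qquad\text{on }[1,\infty[^d. \tag{4.8}$$

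Note that $2\le Y_j\le4$. Let $K\ge1$ be a bound for $\sum_j|W_{ij}|$, and choose $\nu>0$ with $K(K+3)\nu\le\varepsilon/9$.

We take the network with variables $x_i$ in the first class, variables $\zeta_j$ in the second class, and

$$G_i=\nu\Big(\sum_jW_{ij}\,h(\zeta_j)-x_i\Big),\qquad G_j=Y_j(x)-\zeta_j.$$

This fixes $\beta$ and $M$. We consider the truss of this network for a sufficiently small $\eta$, and put $\tau=\eta\nu$. From now on, $x_i$ and $\zeta_j$ stand for the areas $u^+$ of the corresponding pairs, and a prime denotes the value after one step of $R_\theta$.

We define $\mathcal U$ by four successive conditions. Once the earlier ones hold, each is reached in finitely many steps and is then preserved.

*1. The passive bars are at their bounds, and all active areas are at most $M$.* By Lemma 4.1(a), a passive bar satisfies $u_j'\le\max\{a_j,2^{-\theta}u_j\}$. When all passive bars have reached their bounds, Lemma 4.2(a) gives

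$$(u_i^\pm)'\le(1-\eta)^\theta\max\{u_i^+,u_i^-,M\}.$$

*2. The two bars of each pair are nearly equal.* Put $\delta_i=\log(u_i^+/u_i^-)$, so that $|w_i|\le M|\delta_i|$. By (4.2),

$$\log\rho_i^\pm=\log\frac{1+u_i^\mp}{1+z_i}+\eta G_i(z)+O(\eta^2+\eta\|\delta\|).$$

By the mean value theorem, $\log\frac{1+u_i^+}{1+u_i^-}=\kappa_i\delta_i$ with $\kappa_i\in[1/2,1]$. The cut-off at the common lower bound $1$ can only decrease $|\delta_i'|$. For small $\eta$ we get

$$\|\delta'\|\le(1-\theta/4)\|\delta\|+\theta C\eta^2.$$

Our second condition is $\|\delta\|\le8C\eta^2$. Under it, every pair satisfies

$$(u_i^+)'=\max\big\{1,\ u_i^++\theta\eta\,u_i^+\big(G_i(u^+)+O(\eta)\big)\big\}. \tag{4.9}$$

*3. The second class follows the first.* By (4.9),

$$|x_i'-x_i|\le\theta\eta\,x_i\big(\nu(K+x_i)+O(\eta)\big)<\varepsilon.$$

Since $|h(x_i')-h(x_i)|\le|x_i'-x_i|/(x_i(1+x_i))$, it follows that

$$|Y_j(x')-Y_j(x)|\le\theta\eta\big(\nu(K+1)+O(\eta)\big).$$

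We now apply (4.9) to $\zeta_j$, using $1\le\zeta_j\le M\le1/\eta$ and $Y_j\ge1$. This gives

$$|\zeta_j'-Y_j(x')|\le(1-\theta\eta)\,|\zeta_j-Y_j(x)|+\theta\eta\,\nu(K+2).$$

Our third condition is $|\zeta_j-Y_j(x)|\le\nu(K+3)$ for all $j$. Under it, (4.8) and (4.9) yield

$$x_i'=\max\big\{1,\ x_i+\theta\tau\,x_i\big(V_i(x)-x_i+e_i\big)\big\},\qquad|e_i|\le\varepsilon/3. \tag{4.10}$$

*4. The point $x$ lies in $Q$.* If $x_i\le2+\varepsilon$, then $V_i(x)-x_i\ge2\varepsilon/3$, so $x_i$ increases by at least $\theta\tau\varepsilon/3$. If $x_i\ge3-\varepsilon$, it decreases by at least the same amount. All steps are shorter than $\varepsilon$. Hence $x$ enters $Q$, and $x\in Q$ implies $x'\in\operatorname{int}Q$.

For $u\in\mathcal U$, all the inequalities in these four conditions hold strictly at $R_\theta u$. A passive area slightly above its bound returns to the bound in one step. By continuity, this proves (a).

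On $Q$ we have $x_i(V_i(x)-x_i)=v_i(x)$, so (b) follows from (4.10). For (c), put the passive bars at their bounds, and give both bars of each pair the area $p_i$ or $Y_j(p)$, according to its class. ∎

**Corollary 4.4** *There is a plane truss with two load cases, positive lower bounds and three distinguished bars such that, for every $\theta\in\,]0,1]$:*

*(a) the iterates $u^{(n)}$ of $R_\theta$ diverge for a nonempty open set of initial designs;*

*(b) there are a disc $\Sigma\subset\mathbb R^3$ and disjoint compact sets $K_0,K_1\subset\Sigma$ with the following property. For every sequence $(\omega_l)$ of zeros and ones, there is an initial design for which the polygon through the points $x(u^{(n)})$ crosses $\Sigma$ infinitely often, the $l$-th time in $K_{\omega_l}$.*

*Proof.* Let $\phi$ be the standard horseshoe diffeomorphism of the plane, which is isotopic to the identity with compact support. It maps a disc $\Sigma\supset[-1,1]^2$ into its interior. There are disjoint closed intervals $J_0,J_1\subset\,]-1,1[$ such that $\phi$ maps each strip $K_j=J_j\times[-1,1]$ into $\mathbb R\times\,]-1,1[$, with one vertical side going into $\{\xi_1<-1\}$ and the other into $\{\xi_1>1\}$.

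Suspend $\phi$ to a smooth flow with constant angular speed in a solid torus inside $]2,3[^3$. Extend its field $v$ smoothly to $Q$, pointing inward on the boundary, and apply Theorem 4.3 with a small $\varepsilon$.

For an orbit in $\mathcal U$, the polygon with time step $\theta\tau$ satisfies $\|\dot x-v(x)\|\le C\varepsilon$. If it starts on $\Sigma$, Gronwall's lemma shows that it turns around the torus forever, with strictly increasing angle. Its successive crossings $q_l\in\Sigma$ satisfy

$$\|q_{l+1}-\phi(q_l)\|\le C\varepsilon$$

and depend continuously on the initial design. Such an orbit diverges. By Theorem 4.3(a), the same argument applies, after one step, to all nearby initial designs. This proves (a).

For (b) we use the path-stretching argument for topological horseshoes [12]. Start from the designs $\iota(p)$ with $p\in[-1,1]\times\{0\}\subset\Sigma$. Suppose that, as $p$ runs through a closed interval, $q_l$ describes a path in $\mathbb R\times[-1,1]$ that joins $\{\xi_1\le-1\}$ and $\{\xi_1\ge1\}$. This is true for $l=0$.

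On some closed subinterval the path stays in $K_{\omega_l}$ and joins its two vertical sides. For small $\varepsilon$, the path $q_{l+1}$ on this subinterval again has the supposed property. Any point common to these nested intervals gives the required design. ∎

**Remarks:** 1) The phenomenon does not depend on exact values of the data. The active forces depend continuously on the positions of the joints and on the loads, uniformly for $1/u_i\in[0,1]$. After a sufficiently small perturbation, Lemma 4.2 therefore still holds with $1-\eta/2$ in place of $1-\eta$, and the passive stress ratios stay below $3/4$. The proof of Theorem 4.3 needs nothing more.

2) A third load case can replace the lower bounds. Split each passive bar $j$ at its midpoint, and brace the new joint to a pin by a short perpendicular bar of area $1$. In the third load case, apply there an axial force $2a_j$ and a unit transverse force. If both halves have area $a_j$, only the new joints move under this load, and the halves and the braces are fully stressed. The first two load cases are unaffected. Since the active areas exceed $1$ on $\mathcal U$, every orbit in $\mathcal U$ is also an orbit of the pure rule $u_i'=u_i\rho_i^\theta$ for the new truss. We make no claim of attraction in this variant.

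## 5 Computational Complexity

One may hope that another algorithm finds efficiently what the resizing rule misses. The class PPAD of Papadimitriou [14] is the natural setting for this question.

**Theorem 5.1** *There is an absolute constant $\varepsilon_0>0$ for which the following problem is PPAD-complete. Given a plane truss without crossings or mechanisms, with rational joints, positive rational lower bounds and two rational load cases, find an $\varepsilon_0$-fully stressed design.*

*Proof.* We begin with membership. By (3.1), $R$ maps a box of polynomial bit size into itself. The stiffness matrix has the form $\sum_iu_iL_i^{-3}b_ib_i^T$, with rational vectors $b_i$ that span the displacement space. On the box, its inverse is therefore at most exponentially large in a polynomial of the input size. So $\rho$ and $R$ have Lipschitz constants of polynomial bit size, and they can be evaluated to any precision in polynomial time. For such maps, finding $u$ with $\|R(u)-u\|\le\delta$ is in PPAD, with $\delta$ given in binary [14, 8].

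Such a design satisfies $u_i\rho_i\le u_i+\delta$ for all $i$, and $u_i\rho_i\ge u_i-\delta$ whenever $u_i>a_i+\delta$. We replace every $u_i\le a_i+\delta$ by $a_i$. For a sufficiently small $\delta$ of polynomial bit size, the result is $\varepsilon_0$-fully stressed.

For hardness we use the problem Pure-Circuit, which Deligkas, Fearnley, Hollender and Melissourgos [7] proved to be PPAD-complete. An instance consists of nodes and gates, each node being an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

We build a network from such an instance. Each node is made the root of a complete binary tree of copies, of odd depth and with enough leaves. Every gate reads each of its inputs from a leaf reserved for that purpose. The parity of the depth defines the two classes.

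Put $\xi_i=2h(z_i)-1\in[0,1[$ and

$$G_i(z)=1+120\,\lambda_i(\xi)-z_i,$$

where the affine functions $\lambda_i$ are as follows:

| Element $i$ | $\lambda_i$ |
|---|---|
| copy with parent $j$ | $\xi_j-\frac12$ |
| output of a NOR gate reading $j$ and $l$ | $\frac12-\xi_j-\xi_l$ |
| first output of a PURIFY gate reading $j$ | $\xi_j-\frac13$ |
| second output of that gate | $\xi_j-\frac23$ |

Every element reads at most two others and is read by at most two, so $\beta=480$ serves for all instances. We fix a sufficiently small rational $\eta$, independent of the instance, and put $\varepsilon_0=\eta^2$.

The construction in Lemma 4.1 produces polynomially many bars. It uses rational linear algebra, except that the bounds of the lowest vertical bars involve the lengths of the inclined ones. We round these bounds to rationals, keeping property (a) of that lemma. This replaces $H$ by a nearby matrix in the formula

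$$g^k=\big(\operatorname{diag}(1/u_i)+H\big)^{-1}H\varphi^k.$$

The spectral norm of the inverse is at most that of $H^{-1}$, for all $u$. Polynomially many digits therefore suffice to change all active stresses by at most $\eta^2$.

Now let $u$ be an $\varepsilon_0$-fully stressed design of the rounded truss. Its passive bars are at their bounds, and its active areas define a $2\eta^2$-fully stressed design of the exact truss. No active area exceeds $M$. Otherwise, by Lemma 4.2(a), the larger bar of that pair would have stress ratio at most $1-\eta$.

If $w_i\ne0$, the larger bar of pair $i$ is above its bound. The stress ratio of the smaller bar then exceeds that of the larger one by at most $4\eta^2$. By (4.2),

$$\frac{2|w_i|}{1+z_i}\le O(\eta^2+\eta\|w\|),$$

and hence $\|w\|=O(\eta^2)$. Now (4.2) reads $\rho_i^\pm=1+\eta G_i(z)+O(\eta^2)$. Since $\eta$ is small,

$$G_i(z)\le1\ \text{ for all } i,\qquad G_i(z)\ge-1\ \text{ if } z_i>1.$$

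If $\lambda_i\ge1/6$, the first inequality gives $z_i\ge20$, so $\xi_i\ge0.9$. If $\lambda_i\le-1/6$, the second forces $z_i=1$, so $\xi_i=0$.

Assign the value $0$ if $\xi_i=0$, the value $1$ if $\xi_i\ge0.9$, and $\bot$ otherwise. By the table, the values $0$ and $1$ pass unchanged from a node to all its copies, and from a leaf to both outputs of a PURIFY gate. The NOR gates are satisfied as well.

Finally, consider a PURIFY gate reading $j$. Its first output is $1$ if $\xi_j\ge1/2$, and its second output is $0$ if $\xi_j\le1/2$. So the assignment solves the instance. ∎

**Remarks:** 1) Unless all problems in PPAD can be solved in polynomial time, no resizing rule with steps computable in polynomial time reaches the tolerance $\varepsilon_0$ in polynomially many steps for all trusses with two load cases.

2) The constant $\varepsilon_0$ is very small, and we have not tried to optimize it. Likewise, the areas in Theorem 4.3 vary by amounts of order one, but slowly.

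3) Corollary 4.4 and Proposition 3.3 show separately that neither hypothesis of Theorem 3.2 can be weakened from one to two. We have not decided whether $R$ can diverge for a truss in which the redundancy and the number of load cases both equal two.
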